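# Minimax Regret of Generalized Linear Bandits with Orthogonal Arms under Parameter Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Faury et al. (2021) proved that Generalized Linear Bandits (GLBs) with changing orthogonal arm sets and parameter drift $B_T$ admit regret $\tilde O(R_\mu d^{2/3}B_T^{1/3}T^{2/3})$, where $R_\mu$ is the ratio between the extreme slopes of the link. They asked for the right dependence on $R_\mu$. We determine the minimax regret of this problem up to logarithmic factors. For links whose largest slope is of order one, it equals
$$d^{1/3}B_T^{1/3}T^{2/3}+\min\Big\{R_\mu^{1/3}\sqrt{dT},\;\; d^{3/8}T^{5/8},\;\; d\sqrt T\Big\},$$
capped at $T$. The drift term thus improves by a factor $R_\mu d^{1/3}$, and no further. The second term comes from a new lower bound, in which a non-linear link lets a stationary environment imitate a switching multi-armed bandit. We also find the optimal regret for each length of sliding window. Non-linearity lengthens the necessary window by a factor $\min\{d,R_\mu^{2/3}\}$, so forgetting at the usual rate is sub-optimal.

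## 1 Introduction

**Parameter drift and orthogonal arms.** In a GLB (Filippi et al., 2010), an arm $x\in\mathbb R^d$ has mean reward $\mu(\langle x,\theta\rangle)$ for a known increasing link $\mu$. Faury et al. (2021) let $\theta$ move along a path of length at most $B_T$. Their sharpest guarantee, $\tilde O(R_\mu d^{2/3}B_T^{1/3}T^{2/3})$, concerns *orthogonal* arm sets. There, every arm is a multiple of a basis vector, and the available multiples may change at each round. The slope ratio $R_\mu$ can be exponentially large, as it is for the logistic link.

**How hard is the orthogonal problem?** Faury et al. regard their bound as order-optimal in $d$, $T$ and $B_T$, and leave the role of $R_\mu$ open. They also stress that the model is richer than a Multi-Armed Bandit (MAB). Yet, to our knowledge, the only lower bound that applies to it is the MAB one, $d^{1/3}B_T^{1/3}T^{2/3}+\sqrt{dT}$. It was therefore unknown whether the extra richness costs anything.

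**Scope and contributions.** We settle this in all parameters at once. We prove **(1)** a lower bound showing that non-linearity and changing arm sets together make the problem harder than a MAB, by a factor of up to $\sqrt d$ (Theorem 1). We give **(2)** a deterministic algorithm that matches it, with a drift term free of $R_\mu$ (Theorem 2). Finally, **(3)** we characterize the regret of finite-window policies (Theorem 3), which explains where a factor $d^{2/3}$ can come from.

## 2 Preliminaries

At each round $t=1,\dots,T$, the environment holds a parameter $\theta_\star^t\in\mathbb R^d$ and reveals a non-empty compact arm set $\mathcal X_t$. The agent plays $x_t\in\mathcal X_t$ and receives a reward $r_{t+1}$ with conditional mean $\mu(\langle x_t,\theta_\star^t\rangle)$. Its regret is
$$R_T=\sum_{t=1}^T\big[\mu_t^\star-\mu(\langle x_t,\theta_\star^t\rangle)\big],\qquad \mu_t^\star=\max_{x\in\mathcal X_t}\mu(\langle x,\theta_\star^t\rangle).$$
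Throughout, $2\le d\le T$. We use the assumptions of Faury et al. in normalized units.

**Assumption 1 (Boundedness).** $\|\theta_\star^t\|_2\le1$ and $r_{t+1}\in[0,1]$ for all $t$.

**Assumption 2 (Variation budget).** $B_{T,\star}:=\sum_{t<T}\|\theta_\star^{t+1}-\theta_\star^t\|_2\le B_T$, where $B_T$ is known.

**Assumption 3 (Orthogonal arm sets).** $\mathcal X_t\subseteq\{\alpha e_i:|\alpha|\le1,\ 1\le i\le d\}$ for a fixed orthonormal basis $(e_i)$.

The link $\mu:[-1,1]\to[0,1]$ is known and continuously differentiable. We write $k_\mu=\max\dot\mu$, $c_\mu=\min\dot\mu>0$ and $R_\mu=k_\mu/c_\mu$. Note that $c_\mu\le1/2$.

The general case has parameters of norm at most $S$, arms of norm at most $L$ and rewards in $[0,2\sigma]$. To recover it, multiply $k_\mu$ and $c_\mu$ by $SL/(2\sigma)$, divide $B_T$ by $S$, and multiply the regret by $2\sigma$.

Our upper bounds allow $\theta_\star^t$ and $\mathcal X_t$ to depend on the past. Our lower bounds use Bernoulli rewards and sequences fixed in advance. The notation $\tilde O$ hides powers of $\log((1+k_\mu)T)$.

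For an integer $W\in[d,T]$, define
$$m_W=\max\Big\{1,\ \min\big\{d,\ R_\mu^{2/3},\ (k_\mu^2W/d)^{1/4}\big\}\Big\},$$
$$\Psi(W)=\min\Big\{\min(1,k_\mu)\,T,\ \ (d\,k_\mu B_T)^{1/3}T^{2/3}+T\sqrt{d\,m_W/W}\Big\}.$$
We will show that $\Psi(T)$ is the minimax regret.

## 3 Related work: limitations and challenges

### 3.1 Bandits under parameter drift

Besbes et al. (2014) established the rate $d^{1/3}B_T^{1/3}T^{2/3}$ for $d$-armed bandits. For linear bandits, Cheung et al. (2022) proved a lower bound $d^{2/3}B_T^{1/3}T^{2/3}$, and an upper bound of that order under orthogonality. Hu et al. (2026) reach the order $B_T^{1/3}T^{2/3}$ for linear bandits with general changing arm sets. Their dimension factor is $d^{5/6}$, or $\sqrt d$ up to logarithms for finite oblivious arm sets.

For GLBs, Wei and Luo (2021) obtain $\tilde O(c_\mu^{-1}dB_T^{1/3}T^{2/3})$ on a fixed arm set. On changing sets, Wang et al. (2026) and Lee and Oh (2026) obtain $\tilde O(d^{3/4}B_T^{1/4}T^{3/4})$, multiplied by $c_\mu^{-3/4}$ in general and by $c_\mu^{-1/2}$ under self-concordance.

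### 3.2 Limitations

The $d^{2/3}$ lower bound uses arm sets that are not orthogonal, so it does not certify optimality under Assumption 3. All the GLB upper bounds above multiply the drift term by a power of $1/c_\mu$. Without drift this factor can be avoided: only the two extreme arms of each axis matter, so generic contextual bandit methods give $\tilde O(d\sqrt T)$ (Foster and Rakhlin, 2020). This still exceeds the MAB rate by $\sqrt d$.

### 3.3 Challenges

Suppose $\mu$ is nearly flat except on a short ramp. Playing $\alpha e_i$ then tests whether the $i$-th coordinate of the parameter exceeds a threshold, which the environment selects through $\alpha$. By lowering the threshold slowly, the environment makes an optimistic agent pay for many failed tests.

*Locating* a coordinate is therefore expensive, although *following* it afterwards is cheap. This raises two difficulties. **(1)** A policy that forgets must locate each coordinate repeatedly. **(2)** To limit failed tests, we will sometimes give up optimism, and must control the resulting losses while the parameter moves.

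**Ideas used from elsewhere.** Our lower bound combines the change of measure of Auer et al. (2002) with an eluder sequence (Russo and Van Roy, 2013; Li et al., 2022). Foster et al. (2020) used such sequences for gap-dependent lower bounds. Our algorithm draws on:

- residual tests over all intervals (Davies and Kovac, 2001);
- confidence bounds that widen with time (Slivkins and Upfal, 2008; Paes Leme et al., 2021);
- doubling search (Bentley and Yao, 1976);
- auctions among hypotheses (Oesterheld et al., 2023);
- the trade-off between two kinds of error in apple tasting (Helmbold et al., 2000).

## 4 Algorithm and regret bounds

### 4.1 Algorithm

`GLM-Retreat` takes a parameter $M\in[1,T/d]$, a confidence level $\delta\in(0,1]$, and a mode, either *plain* or *retreating*. Set
$$\varepsilon=\sqrt{dM/T},\qquad \ell=\log(4dT^2/\delta),\qquad \Lambda=\big\lceil\log_2\big(2(1+k_\mu)\sqrt T\big)\big\rceil .$$
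Extend $\mu$ continuously to $\mathbb R$, with slope $0$ below $-1$ and slope $\dot\mu(1)$ above $1$.

The algorithm runs one *tracker* for each direction $v\in\{\pm e_1,\dots,\pm e_d\}$ and each scale $\Delta\in\{\varepsilon,2\varepsilon,4\varepsilon,\dots\}\cap(0,1]$. Trackers bid for arms. The highest bid wins the round, and only the winner records the reward.

We describe one tracker and drop $(v,\Delta)$ from the notation. Its target is $\vartheta_t=\langle v,\theta_\star^t\rangle$. Its step, speed and block length are
$$\eta=\Delta/k_\mu,\qquad \nu=M\eta/T,\qquad H=\lceil d/(\varepsilon\Delta)\rceil .$$
When it wins round $s$, we write $x_s=a_sv$ with $a_s\in[0,1]$. A *run* is a set of rounds that are consecutive among its wins.

**Step 1: an upper line.** A number $y$ is *refuted* at round $t$ if some run $I$ of wins before $t$ satisfies
$$\sum_{s\in I}\big[\mu(a_s(y+\nu s))-r_{s+1}\big]>\sqrt{\ell|I|}.\tag{1}$$
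Let $y_t$ be the largest unrefuted $y\le1-\nu$, or $y_{t-1}$ if there is none. Let $u_t=y_t+\nu t$. Then $u_1=1$, and $y_t$ is non-increasing.

**Step 2: retreat.** Cut time into blocks of $H$ rounds, and let $\tau(t)$ be the first round of the block containing $t$. Define
$$D_t=\Big(\min_{s\le\tau(t)}\{u_s-\nu(t-s)\}-u_t\Big)_+,\qquad g_t=\max\Big(\{y_t-D_t\}\cup\{y\in Z:y\le y_t\}\Big).\tag{2}$$
In retreating mode, $Z=[-3M\eta,M\eta]$. In plain mode, $Z=\mathbb R$, so that $g_t=y_t$.

The quantity $D_t$ measures a recent fall of $u_t$ that drift at speed $\nu$ cannot explain. The tracker anticipates a second fall of the same size, but stops at the first point of $Z$ that it meets.

**Step 3: bid.** For each arm $av\in\mathcal X_t$ with $a\ge0$, the tracker bids
$$\min\{1,\mu(a(g_t+\nu t))\}-2\Delta.\tag{3}$$

> **Algorithm 1: `GLM-Retreat`.** For $t=1,\dots,T$:
> 1. Each tracker computes $y_t$ from (1) and $g_t$ from (2).
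> 2. Select a tracker and an arm that maximize (3). Call the winning bid $b_t$.
> 3. Play this arm and give $(t,a_t,r_{t+1})$ to the winner.

No maximum-likelihood estimate or projection is needed. Computing $y_t$ only requires roots of monotone scalar functions.

### 4.2 Regret bounds

**Theorem 1 (Lower bound).** *Let $B_T\ge0$ and $0<c\le\min\{k,1/8\}$. There is a link with $c_\mu=c$ and $k_\mu=k$ such that every policy satisfies $\mathbb E[R_T]\ge\Psi(T)/4032$ in some environment obeying Assumptions 1–3.*

**Theorem 2 (Upper bound).** *Let Assumptions 1 and 3 hold, together with one of the following:*

*(i) the mode is retreating and $M\ge\min\{d,(k_\mu^2T/d)^{1/4}\}$;*

*(ii) the mode is plain and $M\ge R_\mu^{2/3}$;*

*(iii) the mode is plain and $\log\dot\mu$ is $M$-Lipschitz on $[-1,1]$.*

*Then, with probability at least $1-\delta$,*
$$R_T\le80\,\ell\Lambda^2\Big(\sqrt{dMT}+\frac{k_\mu B_{T,\star}T}{M}\Big).$$
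*Consequently, under Assumptions 1–3, regret $\mathbb E[R_T]=\tilde O(\Psi(T))$ is achievable for every link.*

When $k_\mu^2T\ge d$, the minimax regret is therefore, up to logarithms and the trivial cap,
$$(d\,k_\mu B_T)^{1/3}T^{2/3}+\min\big\{R_\mu^{1/3}\sqrt{dT},\ \ k_\mu^{1/4}d^{3/8}T^{5/8},\ \ d\sqrt T\big\}.$$
The first term dominates as soon as $k_\mu B_T\ge d^2/\sqrt T$. In that range the regret has the MAB rate, however large $R_\mu$ is.

The second term can exceed the MAB rate by $\sqrt d$. This needs both non-linearity and changing arm sets. Indeed, $R_\mu=1$ gives $m_T=1$, and a fixed orthogonal arm set reduces to a MAB on its $2d$ extreme arms.

**Remark 1 (Logistic link).** In normalized units, the logistic link has $k_\mu=SL/4$ and $\log\dot\mu$ is $SL$-Lipschitz. In the original units, case (iii) gives regret $\tilde O\big((dLB_T)^{1/3}T^{2/3}+\sqrt{(1+SL)dT}\big)$. The bound of Faury et al. carries the factor $R_\mu\ge e^{SL}/4$.

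**Remark 2 (A fixed hard link).** The link of Theorem 1 depends on $T$. If corners are allowed, one piecewise linear link forces regret $\Omega(\min\{R_\mu^{1/3},\sqrt d\}\sqrt{dT})$ for all large $T$ (Appendix A.3).

### 4.3 The cost of forgetting

A policy has *window $W$* if the law of $x_t$ depends only on $t$, on $\mathcal X_t$, and on the arm sets, actions and rewards of the previous $W$ rounds. This covers sliding windows and periodic restarts, with any estimator.

**Theorem 3.** *Let $d\le W\le T$. Theorem 1 holds for policies of window $W$ with $\Psi(W)$ in place of $\Psi(T)$. Conversely, for every link, some policy of window $W$ has $\mathbb E[R_T]=\tilde O(\Psi(W))$ under Assumptions 1–3.*

To interpret this, take $W\ge\max\{d^2,d^5/k_\mu^2\}$, so that $m_W=m:=\min\{d,R_\mu^{2/3}\}$. The usual window for a MAB is $W_0=d^{1/3}(T/(k_\mu B_T))^{2/3}$. Theorem 3 shows that regret of order $(dk_\mu B_T)^{1/3}T^{2/3}$ requires $W\gtrsim mW_0$. So $R_\mu$ vanishes from the optimal drift term, but it determines how far back the agent must look.

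The theorem also limits the usual split into learning and tracking errors. Suppose a window-$W$ method guarantees regret $A+k_\mu B_{T,\star}W$ for all links with given $c_\mu$ and $k_\mu$. Taking $B_{T,\star}=0$ shows that $A\gtrsim T\sqrt{dm/W}$. At $B_{T,\star}=B_T$, the guarantee is then at least of order
$$(m\,d\,k_\mu B_T)^{1/3}T^{2/3},$$
whichever $W$ is chosen. For $R_\mu\ge d^{3/2}$, this scales as $d^{2/3}$, as in Faury et al. Exponential discounting never erases an observation completely, and is not formally covered.

## 5 Proof sketch

**Hiding switches in the arm sets.** Place $m$ unknown coordinates of a fixed parameter at slightly different heights, like the rungs of a ladder. In phase $p$, rescale all arms so that only the $p$-th rung has climbed the ramp of the link. Withdraw that arm when the phase ends. The agent then faces $m$ successive $d$-armed problems, with some gap $\beta$.

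**Lemma 1 (Ladder).** *Let $0<c\le\min\{k,1/8\}$. Let $m\le n$ be positive integers and $\beta>0$, with*
$$m\le d/2,\qquad m^3\le(k/c)^2,\qquad 6m^{3/2}\beta\le k,\qquad 42\beta\le\min\{1,\sqrt{dm/n}\}.$$
*There are a link with $c_\mu=c$ and $k_\mu=k$, and a random stationary $n$-round environment obeying Assumptions 1 and 3, in which every policy has expected regret at least $n\beta/8$.*

The first three conditions produce the three entries of $m_T$. The first provides enough arms, and the third keeps the ladder in the unit ball. The second hides the future rungs. Each of them leaks a signal of order $m\beta/R_\mu$ through the flat part of the link, for up to $m$ phases, so we need $m(m\beta/R_\mu)^2\lesssim\beta^2$.

**Under-bidding versus over-bidding.** For the upper bound, let $\xi_t=r_{t+1}-\mu(\langle x_t,\theta_\star^t\rangle)$. Then
$$R_T=\sum_t(\mu_t^\star-b_t)+\sum_t(b_t-r_{t+1})+\sum_t\xi_t.\tag{4}$$
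Let $E$ be the event that $\sum_{t\le T}\xi_t\le\sqrt{\ell T}$ and that $|\sum_{s\in I}\xi_s|\le\sqrt{\ell|I|}$ for every run $I$ of every tracker. Call round $t$ *calm* at scale $\Delta$ if $\|\theta_\star^t-\theta_\star^s\|_\infty\le\nu(t-s)$ for all $s\le t$.

**Lemma 2 (Validity).** *We have $\mathbb P(E)\ge1-\delta$. At each scale, at most $B_{T,\star}/\nu$ rounds are not calm. On $E$, each $y_t$ is unrefuted and $y_t\ge\min_{s\le t}(\vartheta_s-\nu s)$. In particular, $u_t\ge-1$ always, and $u_t\ge\vartheta_t$ at calm rounds.*

Retreating can push a tracker below its target. When this happens at a calm round, the distance from $u_t$ to the target has halved. Hence it happens in only logarithmically many blocks, which gives the next lemma.

**Lemma 3 (Under-bidding).** *On $E$, under the conditions of Theorem 2,*
$$\sum_t(\mu_t^\star-b_t)\le15\Lambda^2\varepsilon T+3\Lambda k_\mu B_{T,\star}T/M.$$

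In return, repeated failed tests within a block double the retreat, so there can be few of them. In plain mode, the lower bound on the slope, or its regularity, limits the failed tests instead.

**Lemma 4 (Over-bidding).** *On $E$, under the conditions of Theorem 2, the sum of $b_s-r_{s+1}$ over the wins of any one tracker is at most $30\ell\Lambda M/\varepsilon+\ell k_\mu B_{T,\star}/\varepsilon^2$.*

**Combining the bounds.** There are at most $2d\Lambda$ trackers, and $d/\varepsilon^2=T/M$. Inserting Lemmas 3 and 4 into (4) gives, on $E$,
$$R_T\le(15\Lambda^2+60\ell\Lambda^2)\,\varepsilon T+(3\Lambda+2\ell\Lambda)\frac{k_\mu B_{T,\star}T}{M}+\sqrt{\ell T}.$$
Since $\varepsilon T=\sqrt{dMT}$, this proves the inequality of Theorem 2. Appendix B.4 gives the tuning.

## Conclusion and future work

Under orthogonal arm sets, following a drifting GLB costs no more than following a drifting MAB. Non-linearity adds a one-time cost for locating the parameter, and a finite-window policy pays this cost repeatedly. We have determined both costs up to logarithms, in the worst case over links with given extreme slopes.

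Our results do not cover general arm geometries, and the tuning uses $B_T$. We leave open whether the same dependence on $d$ and $R_\mu$ is achievable without knowing $B_T$.

## References

- P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
- J. Bentley, A. Yao. An almost optimal algorithm for unbounded searching. *Inf. Process. Lett.*, 1976.
- O. Besbes, Y. Gur, A. Zeevi. Stochastic multi-armed-bandit problem with non-stationary rewards. *NeurIPS*, 2014.
- W. C. Cheung, D. Simchi-Levi, R. Zhu. Hedging the drift: learning to optimize under nonstationarity. *Management Science*, 2022.
- P. L. Davies, A. Kovac. Local extremes, runs, strings and multiresolution. *Ann. Statist.*, 2001.
- L. Faury, Y. Russac, M. Abeille, C. Calauzènes. Regret bounds for generalized linear bandits under parameter drift. arXiv:2103.05750, 2021.
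- S. Filippi, O. Cappé, A. Garivier, C. Szepesvári. Parametric bandits: the generalized linear case. *NeurIPS*, 2010.
- D. Foster, A. Rakhlin. Beyond UCB: optimal and efficient contextual bandits with regression oracles. *ICML*, 2020.
- D. Foster, A. Rakhlin, D. Simchi-Levi, Y. Xu. Instance-dependent complexity of contextual bandits and reinforcement learning. arXiv:2010.03104, 2020.
- D. Helmbold, N. Littlestone, P. Long. Apple tasting. *Inf. Comput.*, 2000.
- Z. Hu, Y. Yao, J. Zhang, Z. Zhou. Dynamic regret for non-stationary linear bandits via misspecification reductions. arXiv:2607.02891, 2026.
- J. Lee, M. Oh. Nonstationary generalized linear bandits with discounted online mirror descent. arXiv:2605.25590, 2026.
- G. Li, P. Kamath, D. Foster, N. Srebro. Understanding the eluder dimension. *NeurIPS*, 2022.
- C. Oesterheld, A. Demski, V. Conitzer. A theory of bounded inductive rationality. *TARK*, 2023.
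- R. Paes Leme, B. Sivan, Y. Teng, P. Worah. Learning to price against a moving target. *ICML*, 2021.
- D. Russo, B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*, 2013.
- A. Slivkins, E. Upfal. Adapting to a changing environment: the Brownian restless bandits. *COLT*, 2008.
- J. Wang, P. Zhao, Z.-H. Zhou. Revisiting weighted strategy for non-stationary parametric bandits and MDPs. arXiv:2601.01069, 2026.
- C.-Y. Wei, H. Luo. Non-stationary reinforcement learning without prior knowledge: an optimal black-box approach. *COLT*, 2021.

## Organization of the appendix

- Appendix A proves Lemma 1, the lower bounds of Theorems 1 and 3, and Remark 2.
- Appendix B proves Lemmas 2–4 and completes the upper bounds of Theorems 2 and 3.

## A Lower bounds

### A.1 Proof of Lemma 1

**The link.** Let $R=k/c$, $w=2\beta/k$, $z_0=mw$ and $\lambda=1+w/z_0=1+1/m$. Let $\phi$ be the tent function of height one supported on $[z_0,z_0+w]$. This interval lies in $[0,1]$, because $z_0+w\le4m\beta/k\le1$. Define $\mu(0)=1/2$ and $\dot\mu=c+(k-c)\phi$. Then $c_\mu=c$, $k_\mu=k$, and
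$$\mu(z)=\tfrac12+cz\quad(z\le z_0),\qquad \mu(z_0+w)-\mu(z_0)=\tfrac{(k+c)w}{2}\in[\beta,2\beta].$$

**The environment.** Draw distinct indices $i_1,\dots,i_m$ uniformly at random. Give coordinate $i_p$ of $\theta_\star$ the value $z_0\lambda^{m+1-p}$. The other coordinates, called *ordinary*, are zero.

Use $m$ phases of $n_0=\lfloor n/m\rfloor$ rounds each. In phase $p$, the arm set is
$$\big\{\lambda^{p-m}e_i:\ i\notin\{i_1,\dots,i_{p-1}\}\big\}.$$
Leftover rounds have arm set $\{0\}$. The proof uses three facts.

**(a)** *We have $\|\theta_\star\|_2\le1$, and all means lie in $[1/4,3/4]$.* Indeed, $\lambda^m\le3$ gives $\|\theta_\star\|_2\le3z_0\sqrt m=6m^{3/2}\beta/k\le1$. Also, $|\mu-1/2|\le c+\beta\le1/4$ on $[-1,1]$.

**(b)** *In phase $p$, arm $i_p$ beats every other available arm by at least $\beta$.* Its inner product with $\theta_\star$ is $z_0\lambda=z_0+w$, while the others are at most $z_0$.

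**(c)** *The mean of arm $i_p$ differs from that of an ordinary arm by at most $2m\beta/R$ before phase $p$, and by at most $4\beta$ during phase $p$.* The first difference is at most $cz_0=2m\beta/R$. The second is at most $cz_0+2\beta$, and $m\le R$.

**Change of measure.** Fix $p$ and condition on $(i_q)_{q\ne p}$. Then $i_p$ is uniform on a set $J$ of size $d-m+1\ge\max\{2,d/2\}$. The arm sets of phases $1,\dots,p$ do not depend on $i_p$.

Let $\mathbb P_i$ be the law of these phases when $i_p=i$. Let $\mathbb P_0$ be their law, with the same arm sets, when all coordinates in $J$ are ordinary.

For Bernoulli means $x,x'\in[1/4,3/4]$, the relative entropy is at most $\frac{16}{3}(x-x')^2$. The chain rule, fact (c) and $m^3\le R^2$ give
$$\sum_{i\in J}\mathrm{KL}(\mathbb P_0,\mathbb P_i)\le\frac{16}{3}\Big[mn_0\Big(\frac{2m\beta}{R}\Big)^2+n_0(4\beta)^2\Big]\le107\,n_0\beta^2\le\frac{d}{16}.$$
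Let $N_i$ count the plays of arm $i$ in phase $p$. By Pinsker's and Jensen's inequalities,
$$\frac1{|J|}\sum_{i\in J}\mathbb E_i[N_i]\le\frac{n_0}{|J|}+n_0\sqrt{\frac{d/16}{2|J|}}\le\frac{3n_0}{4}.$$
By (b), the expected regret of phase $p$ is at least $n_0\beta/4$. Summing over $p$ and using $mn_0\ge n/2$ proves the lemma. ∎

### A.2 Lower bounds of Theorems 1 and 3

Every policy has window $T$, so it suffices to treat a policy of window $W\in[d,T]$.

**Stationary term.** Take
$$n=W,\qquad m=\max\{1,\lfloor m_W/2\rfloor\}\ge m_W/4,\qquad \beta=\tfrac1{42}\min\{1,k,\sqrt{dm/W}\}.$$
Then $m\le d/2$ and $m^3\le R^2$. The condition $6m^{3/2}\beta\le k$ is clear if $m=1$. Otherwise $m\le(k^2W/d)^{1/4}$, so $42m^{3/2}\beta\le m^2\sqrt{d/W}\le k$. Hence Lemma 1 applies.

Draw its environment once and keep $\theta_\star$ fixed. Alternate its $W$ rounds with $W$ blank rounds, whose arm set is $\{0\}$. The observations in blank rounds are independent of the draw.

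During a repetition, the policy sees only blank rounds and the current repetition. It therefore acts as a policy for the $W$-round game with no prior information on the draw, and loses at least $W\beta/8$ on average. There are at least $T/(3W)$ complete repetitions. So for some draw,
$$\mathbb E[R_T]\ge\frac{T\beta}{24}\ge\frac{T}{2016}\min\big\{1,k,\sqrt{dm_W/W}\big\}.\tag{5}$$

**Drift term.** This part follows Besbes et al. (2014). Let $\beta_0=\min\{1,k,(dkB_T/T)^{1/3}\}$. If $\beta_0\le\sqrt{d/T}$, then (5) is already at least $T\beta_0/2016$.

Otherwise, apply Lemma 1 with $m=1$, $\beta=\beta_0/42$ and $n=\lfloor d/\beta_0^2\rfloor\in[d/(2\beta_0^2),T]$. Concatenate $\lfloor T/n\rfloor$ independent draws. Fill any remaining rounds with blank ones, keeping the last parameter. Each parameter has norm $4\beta/k$, so
$$B_{T,\star}\le\frac Tn\cdot\frac{8\beta}{k}\le\frac{16}{42}\cdot\frac{T\beta_0^3}{dk}\le B_T.$$
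The average regret is at least $\lfloor T/n\rfloor\, n\beta/8\ge T\beta_0/672$.

Finally, $\Psi(W)\le T\beta_0+T\min\{1,k,\sqrt{dm_W/W}\}$. The construction with the larger bound therefore gives $\Psi(W)/4032$. Its link does not depend on the policy. ∎

### A.3 Proof of Remark 2

Let $z_0=1/(2\sqrt d)$ and $w_0=\min\{1/2,1/(8k)\}$. Let $\mu(z_0)=1/2$, with slope $k$ on $[z_0,z_0+w_0]$ and slope $c$ elsewhere. Its values lie in $[1/4,3/4]$.

Take $m$ and $\beta$ as in the stationary part of A.2, with $W=T$. Set $w=\beta/k$ and $\lambda=1+w/z_0$. Use the environment of A.1, except that ordinary coordinates now equal $z_0$.

For large $T$, we have $w\le w_0$ and $\lambda^m\le1+2mw/z_0\le2$. All coordinates then lie in $[z_0,z_0+2mw]\subseteq[z_0,2z_0]$, which gives (a). Fact (b) holds because $\mu(z_0+w)=1/2+\beta$. The two differences in (c) are at most $2cmw=2m\beta/R$ and $\beta+2m\beta/R\le4\beta$. The change of measure applies unchanged and gives regret at least $T\beta/8$. ∎

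## B Upper bounds

The extended link is non-negative, non-decreasing and $k_\mu$-Lipschitz. On $[-1,\infty)$, its slope is at least $c_\mu$, and in case (iii) its log-slope is $M$-Lipschitz. Since $1/\varepsilon\le\sqrt T$, there are at most $\min\{\Lambda,T\}$ scales, and each satisfies $\log_2(1+2/\eta)\le\Lambda$.

### B.1 Proof of Lemma 2

Fix a tracker and integers $p\le p'\le T$. Whether round $t$ is one of its wins numbered $p,\dots,p'$ is determined before $r_{t+1}$ is drawn. Conditionally on that information, $\xi_t$ is centered and lies in an interval of length one.

By the Azuma–Hoeffding inequality, the sum of $\xi_t$ over these wins exceeds $\sqrt{\ell(p'-p+1)}$ in absolute value with probability at most $2e^{-2\ell}$. A union bound gives $\mathbb P(E^c)\le(4dT^3+1)e^{-2\ell}\le\delta$.

Next, take the last non-calm round $t$, and $s<t$ with $\|\theta_\star^t-\theta_\star^s\|_\infty>\nu(t-s)$. The number of rounds in $(s,t]$ is less than $1/\nu$ times the path length between $s$ and $t$. Repeat with the last non-calm round not exceeding $s$. The resulting intervals are disjoint and cover all non-calm rounds, which gives the count.

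Finally, let $y=\min_{s\le t}(\vartheta_s-\nu s)\le1-\nu$. Then $\mu(a_s(y+\nu s))\le\mu(a_s\vartheta_s)$ at every win $s<t$. On $E$, this $y$ is unrefuted, so $y_t$ is unrefuted and $y_t\ge y$. Thus $u_t\ge\min_{s\le t}\{\vartheta_s+\nu(t-s)\}$. This is at least $-1$, and equals $\vartheta_t$ if $t$ is calm. ∎

### B.2 Proof of Lemma 3

Say that a tracker *undershoots* at $t$ if $t$ is calm at its scale and $g_t+\nu t<\vartheta_t-\eta$. By Lemma 2, this never happens in plain mode. The next two claims concern case (i).

**Each tracker undershoots in at most $\Lambda H$ rounds.** Let $\rho_t=u_t-\vartheta_t+\eta$, and suppose the tracker undershoots at $t'$. Then $\rho_{t'}\ge\eta$ by Lemma 2. Also $D_{t'}>\rho_{t'}$, because $g_{t'}\ge y_{t'}-D_{t'}$. For any $t\le\tau(t')$, definition (2) and the calmness of $t'$ give
$$\rho_{t'}<D_{t'}\le u_t-\nu(t'-t)-u_{t'}\le\rho_t-\rho_{t'}.$$
Hence $\rho_{t'}<\rho_t/2$.

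Suppose that $N$ blocks contain an undershoot, and pick one from each. Applying this inequality successively, starting from $t=1$, gives $\eta\le2^{-N}\rho_1\le2^{-N}(2+\eta)$. So $N\le\Lambda$.

**At most $2M$ directions ever undershoot.** Suppose $|\vartheta_1|\le M\varepsilon/k_\mu$, which is at most $M\eta$. At a calm round,
$$\vartheta_t-\nu t\in[\vartheta_1-2\nu T,\ \vartheta_1]\subseteq Z\qquad\text{and}\qquad\vartheta_t-\nu t\le y_t.$$
By (2), $g_t\ge\vartheta_t-\nu t$, so there is no undershoot.

Since $\|\theta_\star^1\|_2\le1$, the number of its coordinates that exceed $M\varepsilon/k_\mu$ in absolute value is at most $\min\{d,k_\mu^2T/(dM^3)\}$. By (i), this is at most $M$.

**Summing over scales.** Call scale $\Delta$ *bad* at $t$ if $t$ is not calm at that scale, or if some tracker of that scale undershoots. Since $H\le2d/(\varepsilon\Delta)$, the number of such rounds is at most
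$$\frac{B_{T,\star}}{\nu}+2M\Lambda H\le\frac1\Delta\Big(\frac{k_\mu B_{T,\star}T}{M}+4\Lambda\varepsilon T\Big).\tag{6}$$
If $\Delta$ is not bad, the tracker of this scale in the direction of an optimal arm bids at least $\mu_t^\star-k_\mu\eta-2\Delta=\mu_t^\star-3\Delta$. We claim that
$$\mu_t^\star-b_t\le3\varepsilon+3\sum_\Delta\Delta\,\mathbf 1\{\Delta\text{ is bad at }t\}.$$
If $\Delta'$ is the smallest scale that is not bad, the right side is at least $3\Delta'$, which suffices. If all scales are bad, the right side exceeds $3$, while $b_t\ge-2\varepsilon$ makes the left side at most $3$. Summing over $t$ and using (6) proves the lemma. ∎

### B.3 Proof of Lemma 4

For a run $I$ with last element $t$, define
$$G(I)=\sum_{s\in I,\,s<t}\big[\mu(a_s(g_s+\nu s))-\mu(a_s(y_t+\nu s))\big].$$
The run $I\setminus\{t\}$ does not refute $y_t$, and $b_t-r_{t+1}\le1-2\Delta$. Therefore
$$\sum_{s\in I}(b_s-r_{s+1})\le1+\sqrt{\ell|I|}-2\Delta|I|+G(I)\le\frac\ell\Delta-\Delta|I|+G(I).\tag{7}$$
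The second step uses $\sqrt{\ell|I|}\le\Delta|I|+\ell/(4\Delta)$, $\ell\ge3$ and $\Delta\le1$.

Call $I$ *flat* if $g_s\le y_t+\eta$ for all $s\in I$. A flat run has $G(I)\le\Delta|I|$, so it contributes at most $\ell/\Delta$.

**Case (i).** Partition the wins greedily into flat runs $I_1,\dots,I_F$. A win $t$ joins the current run unless $y_t<g_s-\eta$ for some $s$ in that run. For $q<F$, let $s_q\in I_q$ be such an $s$ for the first win of $I_{q+1}$. Choose any $s_F\in I_F$. Since $y_t$ is non-increasing,
$$g_{s_{q+1}}\le y_{s_{q+1}}<g_{s_q}-\eta.\tag{8}$$
In particular, at most $4M+1$ indices $q$ have $g_{s_q}\in Z$.

We count the other indices with a potential. Let $Y_t=y_t+2\nu t$ and $\kappa=2\nu/\eta=2M/T$, so that $(Y_{t'}-Y_t)/\eta\le\kappa(t'-t)$ for $t\le t'$. Set
$$X_t=\max_{j\le\tau(t)}\frac{Y_t-Y_j}{\eta},\qquad \psi(x)=\begin{cases}x,&x\ge0,\\-\log(1-x),&x<0.\end{cases}$$
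By (2), $D_t=\eta(-X_t)_+$. Also $-2/\eta\le X_t\le\kappa t$, where the lower bound uses $j=1$ and $u_t\ge-1$. Hence $-\Lambda\le\psi(X_t)\le\kappa t$.

The function $\psi$ is increasing and $1$-Lipschitz, and
$$\psi\big(x-(-x)_+-1\big)\le\psi(x)-\log2.\tag{9}$$
Indeed, (9) is an equality for $x\le0$ and is immediate for $x\ge1$. For $0<x<1$, it reads $-\log(1-x/2)\le x$, which holds.

Consider a step from $s=s_q$ to $s'=s_{q+1}$.

- *Same block, $g_s\in Z$.* Then $\psi(X_{s'})\le\psi(X_s)+\kappa(s'-s)$.
- *Same block, $g_s\notin Z$.* Then $g_s=y_s-D_s$, so (8) gives $X_{s'}\le X_s-(-X_s)_+-1+\kappa(s'-s)$. By (9), $\psi(X_{s'})\le\psi(X_s)-\log2+\kappa(s'-s)$.
- *Different blocks.* Separate $j\le\tau(s)$ from $j>\tau(s)$ in the definition of $X_{s'}$. This gives $X_{s'}\le(X_s)_++\kappa(s'-s+H)$, so $\psi(X_{s'})\le\psi(X_s)+\Lambda+\kappa H+\kappa(s'-s)$.

There are at most $T/H$ steps of the third kind. Let $F'$ count those of the second kind. Telescoping gives
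$$-\Lambda\le\kappa T+\frac TH(\Lambda+\kappa H)-F'\log2,$$
so $F'\le8M+2\Lambda+2\Lambda T/H$. Consequently,
$$F\le1+(4M+1)+F'+T/H\le17M\Lambda+3\Lambda T/H.$$
Since $T/H\le M\Delta/\varepsilon$ and $\Delta\ge\varepsilon$, the total contribution is at most $F\ell/\Delta\le20\ell\Lambda M/\varepsilon$.

**Cases (ii) and (iii).** Now $g_t=y_t$. By monotonicity, the wins at which $y_s$ lies in a given interval form a run.

Let $y^-$ and $y^+$ be the minimum and maximum of $\vartheta_s-\nu s$ over $s\le T$. Then $y^+-y^-\le B_{T,\star}+M\eta$, and $y^-\le y_s\le y^++2$ for all $s$.

The wins with $y_s\le y^++\eta$ split into at most $B_{T,\star}/\eta+M+2$ flat runs. Every other win belongs to a run
$$O_h=\{s:\ h<y_s-y^+\le2h\},\qquad h=2^j\eta,\quad 0\le j<\Lambda.$$
Fix a non-empty $O_h$, so that $h<2$. Cut $(h,2h]$ into $\lceil2M\rceil\le3M$ equal cells, of width $\omega\le h/(2M)$. This splits $O_h$ into at most $3M$ runs.

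For any run $I\subseteq O_h$ with last element $t$, the event $E$ and the fact that $y_t$ is unrefuted give
$$\sum_{s\in I,\,s<t}\big[\mu(a_s(y_t+\nu s))-\mu(a_s\vartheta_s)\big]\le2\sqrt{\ell|I|}.\tag{10}$$
Moreover, $y_t+\nu s-\vartheta_s\ge h$ for every $s$.

*In case (ii)*, apply (10) to $I=O_h$. This gives $c_\mu h\sum_{s\in O_h,s<t}a_s\le2\sqrt{\ell|O_h|}$. Since $R_\mu\le M^{3/2}$, the sum of $G$ over the cells is at most
$$k_\mu\omega\sum_{s\in O_h,\,s<t}a_s\le\frac{R_\mu}{M}\sqrt{\ell|O_h|}\le\sqrt{M\ell|O_h|}\le\Delta|O_h|+\frac{M\ell}{\Delta}.$$
By (7), $O_h$ contributes at most $4M\ell/\Delta$.

*In case (iii)*, we have $\omega\le\min\{h,1/M\}$. Let $I$ be the run of one cell, let $t$ be its last element, and set $z=a_s(y_t+\nu s)$ for $s\in I$. A shift by $a_s\omega$ changes the slope by a factor of at most $e$, so
$$\mu(z+a_s\omega)-\mu(z)\le e\,[\mu(z)-\mu(z-a_s\omega)]\le e\,[\mu(z)-\mu(a_s\vartheta_s)].$$
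By (10), $G(I)\le2e\sqrt{\ell|I|}\le\Delta|I|+e^2\ell/\Delta$. By (7), each cell contributes at most $9\ell/\Delta$, and $O_h$ contributes at most $27M\ell/\Delta$.

In both cases, the total is at most
$$\frac\ell\Delta\Big(\frac{k_\mu B_{T,\star}}{\Delta}+M+2+27M\Lambda\Big)\le\frac{\ell k_\mu B_{T,\star}}{\varepsilon^2}+\frac{30\ell\Lambda M}{\varepsilon}.\qquad∎$$

### B.4 Tuning for Theorems 2 and 3

Let $d\le W\le T$. The last claim of Theorem 2 is the case $W=T$. Set
$$M=\max\Big\{m_W,\ W\big(k_\mu^2B_T^2/(dT^2)\big)^{1/3}\Big\}.$$
This choice gives
$$\frac{k_\mu B_TW}{M}\le T\sqrt{\frac{dM}{W}}=\max\Big\{T\sqrt{\frac{dm_W}{W}},\ (dk_\mu B_T)^{1/3}T^{2/3}\Big\}.\tag{11}$$
Every policy has $R_T\le\min(1,2k_\mu)T$. If $dM>W$, the right side of (11) exceeds $T$, and this trivial bound suffices.

Otherwise, run `GLM-Retreat` with horizon $W$ and $\delta=1/T$, restarting it every $W$ rounds. This policy has window $W$. Use plain mode if $M\ge R_\mu^{2/3}$, and retreating mode if not. Since $M\ge m_W$, condition (i) or (ii) holds for horizon $W$.

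Sum the inequality of Theorem 2 over the at most $2T/W$ periods. A shorter last period can only have smaller regret, and the failure events add at most $2$ in expectation. Thus
$$\mathbb E[R_T]=\tilde O\Big(T\sqrt{dM/W}+k_\mu B_TW/M\Big).$$
Together with (11) and the trivial bound, this gives $\mathbb E[R_T]=\tilde O(\Psi(W))$. ∎
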